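# Capacity of the 0/1 Hopfield Memory under the Best Choice of On and Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hopfield memory with $n$ neurons of values 0 and 1, Hebbian weights and zero thresholds, half of the noise at a neuron is common to all stored patterns. This half depends on a convention, namely which value of each bit is represented by a firing neuron. This paper determines how many independent uniform patterns can all be made exactly stable when the convention is chosen after the patterns are known. As $n\to\infty$, at any fixed confidence level, inverting a vanishing fraction of the neurons raises the capacity from $n/(8\log n)$ to $n/(3\log n)$. If each pattern may also be replaced by its complement, the capacity is $4n/(9\log n)$. Both values exceed the capacity $n/(4\log n)$ of the $\pm1$ network. In both cases we obtain the exact limit law of the storage probability. The proofs combine a Kashin-type representation with a random system of parity equations.

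## 1. Introduction

A memory has to represent each bit by a physical state, and the representation is usually regarded as immaterial. In Hopfield's original network [10] it is not, because a firing neuron sends a signal and a silent neuron sends nothing. Exchanging the meanings of on and off at one neuron changes the inputs of the others.

This asymmetry has been treated as a defect. McEliece, Posner, Rodemich and Venkatesh [14] found that the symmetric network, with states $\pm1$, holds about $n/(4\log n)$ random patterns if all must be stable; see also Bovier [2]. Estimates for the 0/1 network are half as large as their $\pm1$ counterparts [5, 16]. Lee, Kothari and Shin [12] defined the capacity at a confidence level $\alpha$. They showed that in the 0/1 network the noise terms of two patterns at one neuron have correlation tending to $1/2$.

We ask what their capacity becomes when on and off are assigned in the best way. To our knowledge the question has not been considered. The answer is that the common noise behind their correlation can be controlled, and then acts as an adjustable threshold at every neuron. For independent uniform patterns and $n\to\infty$ we prove the following.

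- If neurons may be inverted, the capacity is asymptotic to $n/(3\log n)$.
- If patterns may be complemented as well, it is asymptotic to $4n/(9\log n)$. The storage probability has the limit $(1-\nu)^{1/4}e^{\nu/4}$ while an explicit load parameter $\nu$ is below 1, and the limit 0 afterwards.
- For $m\sim n/(c\log n)$ patterns with $3<c<8$, none complemented, the least number of neurons that must be inverted is $n^{1-(\sqrt c-\sqrt2)^2/4+o(1)}$.

The weights are always Hebbian and stability is always exact. Trained weights [9] and recall with errors [15] lead to different capacities, linear in $n$.

Section 2 describes the model. Section 3 reviews the earlier estimates and explains our approach. Section 4 contains the theorems and proofs, section 5 compares the capacities, and section 6 concludes.

## 2. The Hopfield memory and its codings

Let $\mathbf V^1,\dots,\mathbf V^m\in\{0,1\}^n$ be patterns, and let $X$ be the $n\times m$ matrix with entries $X_{is}=2v_i^s-1$. Its rows are neurons and its columns are patterns. The Hebbian connection matrix is
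$$W=XX^{T}-m\,\mathrm{Id}.$$

**Definition 2.1.** A state $\mathbf V\in\{0,1\}^n$ is *stable* if $\sum_jw_{ij}v_j\ge0$ whenever $v_i=1$, and $\sum_jw_{ij}v_j<0$ whenever $v_i=0$.

**Definition 2.2.** A *coding* is a pair $(\sigma,\varepsilon)\in\{\pm1\}^n\times\{\pm1\}^m$. It replaces $X_{is}$ by $\sigma_i\varepsilon_sX_{is}$. Neuron $i$ is *inverted* if $\sigma_i=-1$, and pattern $s$ is *complemented* if $\varepsilon_s=-1$. The coding is *successful* if all the coded patterns are stable under their own Hebbian matrix.

**Assumption 2.1.** The $X_{is}$ are independent uniform signs.

Let $\mathbf P^{\rm NP}(m)$ be the probability that a successful coding exists. Define $\mathbf P^{\rm N}(m)$ in the same way with the restriction $\varepsilon=\mathbf 1$ (neurons only), $\mathbf P^{\rm P}(m)$ with $\sigma=\mathbf 1$ (patterns only), and $\mathbf P^0(m)$ with both restrictions.

**Definition 2.3.** For $\alpha\in(0,1)$ and each of the four superscripts, the capacity is $\mathbf I^\bullet_\alpha=\sup\{m:\mathbf P^\bullet(m)\ge\alpha\}$.

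Thus $\mathbf I^0_\alpha$ is the capacity of [12].

**Remark.** An inversion is one fixed inverter at the input and output of a neuron, shared by all patterns. Complementation can be undone at the cost of one bit per pattern, by reserving a coordinate that equals 1 before coding. This reservation does not change $\mathbf P^{\rm P}$ or $\mathbf P^{\rm NP}$.

## 3. Capacity estimates and the common noise

### 3.1 The invariance condition

Put
$$A=\frac W{\sqrt{nm}},\qquad Z=A\mathbf 1,\qquad a=\frac{n-1}{\sqrt{nm}},\qquad G_{is}=-\frac{X_{is}}{\sqrt{nm}}\sum_{j\ne i}\sum_{t\ne s}X_{it}X_{jt}X_{js}.$$
The coded weights are $\sigma_i\sigma_jw_{ij}$ and the coded states are $(1+\sigma_j\varepsilon_sX_{js})/2$. Multiplying the input of neuron $i$ in pattern $s$ by $2\sigma_i\varepsilon_sX_{is}/\sqrt{nm}$ gives
$$M_{is}=a-G_{is}+\varepsilon_sX_{is}(A\sigma)_i. \tag{3.1}$$
We obtain the following invariance condition.

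**IC 3.1.** A coding is successful if all $M_{is}>0$, and only if all $M_{is}\ge0$.

### 3.2 Earlier estimates and the proposed approach

In the $\pm1$ network the last term of (3.1) is absent, so coding has no effect apart from ties. In the uncoded 0/1 network that term is $X_{is}Z_i$. Both $G_{is}$ and $Z_i$ have variance close to 1, which explains the loss of a factor 2. The estimate of [16] treats the $nm$ conditions as independent. That of [12] integrates over a normal variable common to all patterns, which corresponds to $Z_i$.

We treat $A\sigma$ as something to be chosen. There is one evident obstruction. If $\varepsilon_sX_{is}\ne\varepsilon_tX_{it}$, then $M_{is}+M_{it}=2a-G_{is}-G_{it}$, whatever $\sigma$ is. For $h>0$, consider the following system of equations in the unknown $\varepsilon$:
$$\mathcal E(h):\qquad \varepsilon_sX_{is}=\varepsilon_tX_{it}\quad\text{whenever } s\ne t\text{ and }G_{is}+G_{it}>2h .$$

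**IC 3.2.** If $(\sigma,\varepsilon)$ is successful, then $\varepsilon$ solves $\mathcal E(a)$.

We shall show that this condition is essentially sufficient, and then find the probability that it can be met.

Several ideas are borrowed. The control of $A\sigma$ uses Kashin's representation, in the spirit of Lyubarskii and Vershynin [13], and a block decomposition from compressed sensing [6]. The analysis of $\mathcal E(h)$ uses Harary's cycle criterion [8]. The function $(1-\nu)^{1/4}e^{\nu/4}$ is known from uniformly random two-variable parity systems [7]. Our equations, however, come in dependent clusters whose sizes reach $n^{1/2+o(1)}$.

## 4. Capacity based on control of the common noise

Write $L=\log n$. Let $\phi$ be the standard normal density and $Q(x)=\int_x^\infty\phi$. Throughout this section $n\to\infty$ and
$$m\ge n/(10L).$$
In particular $a^2=n/m+o(1)$. The letter $C$ denotes absolute constants, and "w.h.p." means with probability tending to 1.

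### 4.1 Normal approximation

**Proposition 4.1.** Fix a set $R$ of rows and a set $T$ of columns, each of size at most $L^3$. One can construct independent standard normal variables $g_{is},z_i$ for $i\in R$, $s\in T$, independent of $(X_{is})_{R\times T}$, such that for large $n$
$$|G_{is}-g_{is}|\le n^{-1/5},\qquad |Z_i-z_i|\le n^{-1/5}\qquad(i\in R,\ s\in T)$$
with probability at least $1-\exp(-n^{1/10})$.

**Proof.** See appendix A. ∎

**Remark (how Proposition 4.1 is used).** By the *normal model* we mean the model in which all $X_{is},G_{is},Z_i$ are independent, the last two kinds being standard normal.

Consider an event on a block $R\times T$, given by a condition on the signs and a list of inequalities. Suppose each inequality compares a level with one of $G_{is},Z_i,|Z_i|$, or with a sum or difference of two of these. Up to an error $\exp(-n^{1/10})$, its probability lies between the two normal-model probabilities obtained by tightening and by relaxing every inequality by $2n^{-1/5}$.

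Every moment of a count below is a sum of at most $\exp(O(L^4))$ such probabilities, so the total additive error is negligible. All our estimates remain valid when the levels move by $O(n^{-1/5})$. We therefore compute these moments in the normal model. No approximation of the whole array is used.

### 4.2 Inversions act as thresholds

**Proposition 4.2.** Let $m\le n/L$ and $r_0=\lfloor n/L^3\rfloor$. W.h.p. the following hold.

1. $|A_{ij}|\le3\sqrt{L/n}$ and $|Z_i|,|G_{is}|\le3\sqrt L$ for all indices.
2. $|z^TWz|\le C\sqrt{mrL}\,\|z\|_2^2$ for every $r\le r_0$ and every $z$ with at most $r$ nonzero entries.
3. $\|z\|_2\le L^2n^{-1/2}\left(\|Az\|_1+\|z\|_1\right)$ for every $z\in\mathbb R^n$.

**Proof.** Each variable in part 1 is a normalized sum of independent signs. For $Z_i$ this is seen by conditioning on row $i$, and for $G_{is}$ by conditioning on row $i$ and column $s$. Hoeffding's inequality and a union bound give part 1.

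For a fixed unit vector $z$, we have $z^TWz=\sum_s\big((X^Tz)_s^2-1\big)$. The summands are independent, centered and uniformly subexponential. Bernstein's inequality gives
$$\mathbf P(|z^TWz|>t)\le2e^{-t^2/(Cm)}\qquad(t\le m).$$
Take $t$ to be a large multiple of $\sqrt{mrL}=o(m)$. There are at most $n^r$ supports, and the unit sphere on each has a $1/4$-net of size at most $9^r$. A union bound over these nets and over $r$ gives part 2.

For a unit vector $u\in\mathbb R^m$, each entry of $Xu$ has second moment 1 and fourth moment at most 3. Hence $\mathbf E\|Xu\|_1\ge n/\sqrt3$. Symmetrization and contraction [11] give
$$\mathbf E\sup_{\|u\|_2=1}\big|\,\|Xu\|_1-\mathbf E\|Xu\|_1\big|\le4\sqrt{nm}=o(n).$$
So w.h.p. $\|Xu\|_1\ge\frac n2\|u\|_2$ for all $u$. Taking $u=X^Tz$ yields
$$\|X^Tz\|_2\le\frac2n\left(\sqrt{nm}\,\|Az\|_1+m\|z\|_1\right). \tag{4.1}$$

Split $z$ into blocks $z^{(0)},z^{(1)},\dots$ of $r_0$ coordinates, in decreasing order of absolute value. Then $\sum_{k\ge1}\|z^{(k)}\|_2\le\|z\|_1/\sqrt{r_0}$. By part 2, $X^T$ multiplies the norm of each block by a factor between $\sqrt m/2$ and $2\sqrt m$. The triangle inequality therefore gives
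$$\|z\|_2\le\frac2{\sqrt m}\|X^Tz\|_2+\frac5{\sqrt{r_0}}\|z\|_1 .$$
Together with (4.1), this proves part 3. ∎

**Proposition 4.3.** Let $m\le n/L$. W.h.p. the following holds for all $p\in[n^{-1/2},1]$ and all $\theta\in\mathbb R^n$ with $\|\theta-Z\|_2\le p\sqrt n/L^2$. There is a $\sigma\in\{\pm1\}^n$ with at most $4pn$ negative entries such that
$$\|A\sigma-\theta\|_\infty\le CL\sqrt p .$$

**Proof.** Fix an $X$ satisfying Proposition 4.2. Since $A$ is symmetric, $\|Az\|_1+\|z\|_1$ is the support function of the convex body $A[-1,1]^n+[-1,1]^n$. By part 3, this body contains the Euclidean ball of radius $\sqrt n/L^2$. Hence
$$\theta-Z=Ay+y'\qquad\text{with }\|y\|_\infty,\|y'\|_\infty\le p .$$
Put $\bar\sigma=(1-p)\mathbf 1+y\in[1-2p,1]^n$. Then $A\bar\sigma-\theta=-pZ-y'$, whose entries are $O(p\sqrt L)$.

Choose independent signs $\sigma_j$ with means $\bar\sigma_j$. Each is negative with probability at most $p$. By Markov's inequality, at most $4pn$ are negative with probability at least $3/4$.

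Each entry of $A(\sigma-\bar\sigma)$ is a sum of independent centered terms bounded by $6\sqrt{L/n}$, with total variance at most $36pL$. By Bernstein's inequality, all entries are at most $20L\sqrt p$ in absolute value with probability $1-o(1)$. Some $\sigma$ therefore has both properties. ∎

Proposition 4.3 holds for all targets $\theta$ at once, so the target may depend on the patterns. We next show that it needs to differ from $Z$ at only a few neurons. Let
$$K=\{i:\ |Z_i|+\max_sG_{is}>a-1\},$$
$$B=\{i:\ X_{is}=-1\text{ and }Z_i+G_{is}>a+1\text{ for some }s\}\subseteq K .$$

**Proposition 4.4.** Suppose $a^2/L\to c>2$, and put $\delta=\min\{1,(\sqrt c-\sqrt2)^2/2\}$. W.h.p. $|K|\le n^{1-\delta+o(1)}$. If $c>8$, then w.h.p. $K$ is empty. If $c<8$, then w.h.p. $|B|=n^{1-\delta+o(1)}$.

**Proof.** For $c\ge8$ we use the bound $2nmQ((a-1)/\sqrt2)=n^{2-c/4+o(1)}$ for $\mathbf E|K|$.

Let $c<8$, and put $x_0=(\sqrt c-\sqrt2)\sqrt L$. Then $\mathbf E|K|$ is bounded by
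$$2nQ(x_0)+2nm\int_0^{x_0}\phi(x)Q(a-1-x)\,dx .$$
Since $x_0<(a-1)/2$, the function $x^2+(a-1-x)^2$ decreases on $[0,x_0]$. Also $(a-1-x_0)^2\sim2L$. Both terms are thus at most $n^{1-\delta+o(1)}$, and Markov's inequality applies.

For the lower bound, fix a small $\rho>0$ and let $g=(\sqrt2+\rho)\sqrt L$. Let $N$ count the cells $(i,s)$ with $X_{is}=-1$, $G_{is}>g$ and $Z_i>a+1-g$. Then
$$\mathbf EN\sim\tfrac12nmQ(g)Q(a+1-g)=n^{1-\delta+O(\rho)}\to\infty .$$
Ordered pairs of counted cells in different rows have expected number at most $(1+o(1))(\mathbf EN)^2$. Pairs of distinct counted cells in one row have expected number $O(mQ(g)\mathbf EN)=o(\mathbf EN)$. By the inequalities of Chebyshev and Markov, w.h.p. the counted cells occupy at least $\frac12\mathbf EN$ rows. These rows lie in $B$, and $\rho$ is arbitrary. ∎

**Proposition 4.5.** Suppose $a^2/L\to c>2$. W.h.p. every solution $\varepsilon$ of $\mathcal E(a-1/L)$ belongs to a successful coding with at most $n^{1-\delta/2+o(1)}$ inverted neurons.

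**Proof.** Put $h=a-1/L$. For each $i$, consider the conditions
$$\varepsilon_sX_{is}\theta_i\ge G_{is}-h\qquad(1\le s\le m) \tag{4.2}$$
on a real number $\theta_i$. Each defines a half-line. Any two of these half-lines meet, because $\varepsilon$ solves $\mathcal E(h)$. Hence all of them have a common point.

Let $\theta_i$ be the common point nearest to $Z_i$. It equals $Z_i$ if $i\notin K$. In every case it equals $Z_i$ or some $\pm(G_{is}-h)$, and so is $O(\sqrt L)$. Consequently
$$\|\theta-Z\|_2\le C\sqrt{L|K|}\le n^{(1-\delta)/2+o(1)} .$$
Apply Proposition 4.3 with $p=n^{-\delta/2+o(1)}$. It gives a $\sigma$ with the stated number of inversions and $\|A\sigma-\theta\|_\infty<1/L$. By (3.1) and (4.2), all $M_{is}$ are positive. ∎

### 4.3 The parity system

Define
$$\mu(h)=\frac{nm^2e^{-h^2}}{8\sqrt{3\pi L}},\qquad \nu(h)=\frac{nm^2e^{-4h^2/3}}{4\sqrt3\,\pi L},\qquad \Psi(x)=\begin{cases}(1-x)^{1/4}e^{x/4},&0\le x<1,\\0,&x\ge1.\end{cases}$$

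**Proposition 4.6.** Let $m\le n$ and $\mu(h)\to\mu_0\in(0,\infty)$. The probability that $\varepsilon=\mathbf 1$ solves $\mathcal E(h)$ tends to $e^{-\mu_0}$.

**Proof.** Here $h^2\sim3L$. A *conflict* is a triple $(i,s,t)$ with $X_{is}=1$, $X_{it}=-1$ and $G_{is}+G_{it}>2h$. The vector $\mathbf 1$ is a solution exactly when there is no conflict. The expected number of conflicts is asymptotic to $\frac14nm^2Q(\sqrt2h)\to\mu_0$.

The sum and the difference of two independent standard normal variables are independent. So conflicts with $|G_{is}-G_{it}|>L^{1/4}$ have expected number $o(1)$. Let $N$ count the remaining conflicts. In each of them both entries exceed $h-L^{1/4}$, and $Q(h-L^{1/4})=n^{-3/2+o(1)}$.

For fixed $k\ge2$, any $k$ distinct conflicts in one row occupy $r\ge3$ cells. Such tuples have expected number at most
$$\sum_{r=3}^{2k}n\,m^rn^{-3r/2+o(1)}\to0 .$$
Rows are independent in the normal model. Grouping tuples of conflicts by rows, we find that the $k$th factorial moment of $N$ tends to $\mu_0^k$. Thus $N$ is asymptotically Poisson with mean $\mu_0$. ∎

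**Proposition 4.7.** Let $m\le n$ and $\nu(h)\to\nu_0\in(0,1)$. The probability that $\mathcal E(h)$ has a solution tends to $\Psi(\nu_0)$.

**Proof.** *Step 1: integrals.* Put $b=\sqrt{2\log(nm)}$ and $b'=b-L^{1/4}$. Since $h^2=\frac94L+O(\log L)$,
$$b=\tfrac43h+o(1)\sim2\sqrt L,\qquad 2h-b\sim\sqrt L .$$
Since $nmQ(b)\to0$, w.h.p. all $G_{is}\le b$.

Let $f(x)=\sqrt m\,Q(2h-x)$. We use $Q(y)\sim\phi(y)/y$ and the identity
$$(2h-x)^2+\tfrac12x^2=\tfrac43h^2+\tfrac32\left(x-\tfrac43h\right)^2 .$$
They give, uniformly for $x\le b$,
$$nmf(x)^2\phi(x)=(1+o(1))\,\nu_0\sqrt{\frac6\pi}\ \frac{L}{(2h-x)^2}\ e^{-\frac32(x-4h/3)^2}. \tag{4.3}$$

Define $\beta_d=nm\int_{b'}^bf^d\phi$. We claim that
$$\beta_2\to\nu_0,\qquad nm\int_{-\infty}^{b'}f^2\phi\to0,\qquad \beta_d\to0\quad(d\ge3). \tag{4.4}$$
The first two limits follow from (4.3) by dominated convergence, because $\int_{-\infty}^0e^{-3y^2/2}dy=\sqrt{\pi/6}$. Since $nm\phi(b)=1/\sqrt{2\pi}$, equation (4.3) also gives $f(b)=O(1)$. Moreover $f(b-y)\le f(b)e^{-y(2h-b)}$ for $y\ge0$. Dominated convergence now gives the third limit.

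*Step 2: a signed graph.* Form a bipartite graph $H$ on the rows and columns. Join $i$ to $s$, by an edge of sign $X_{is}$, if $G_{is}+G_{it}>2h$ for some $t\ne s$.

Suppose row $i$ has neighbors, and let $u$ maximize $G_{iu}$. Then $u$ is a neighbor, and $G_{is}+G_{iu}>2h$ for every other neighbor $s$. So $\mathcal E(h)$ says exactly that, for each $i$, the sign $\varepsilon_sX_{is}$ is the same for all neighbors $s$. This can be achieved if and only if $H$ has no *negative* cycle, meaning a cycle whose signs have product $-1$ [8].

For $s\ne t$, call a column $u\notin\{s,t\}$ a *hub* for $(i;s,t)$ if
$$G_{iu}\le b,\qquad G_{iu}+G_{is}>2h,\qquad G_{iu}+G_{it}>2h .$$
Call the hub *regular* if $G_{iu}>b'$. Let $Y_i(s,t)$ be the number of regular hubs. Let $Y_i'(s,t)$ be the number of other hubs plus the indicator of $G_{is}+G_{it}>2h$.

When all entries of $G$ are at most $b$, the columns $s$ and $t$ are both neighbors of $i$ exactly when $Y_i(s,t)+Y_i'(s,t)\ge1$. By (4.4), and since $nmQ(\sqrt2h)=n^{-1/4+o(1)}$,
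$$nm\,\mathbf EY_i(s,t)\to\nu_0,\qquad nm\,\mathbf EY_i'(s,t)\to0. \tag{4.5}$$

*Step 3: negligible cycles.* Give each cycle of the complete bipartite graph, and each path between two columns, the weight $\prod_i(Y_i+Y_i')$. The product runs over its rows, each evaluated at its two adjacent columns. In the normal model the factors are independent.

Let $\ell=\lceil L^2\rceil$. Paths with $\ell$ rows have total expected weight at most $m(\nu_0+o(1))^\ell\to0$. Such a path and its hubs involve at most $2\ell+1$ columns, so Proposition 4.1 applies. Hence w.h.p. $H$ has no cycle with more than $\ell$ rows.

For cycles with at most $\ell$ rows, the terms containing a factor $Y'$ have total expectation at most $o(1)\sum_{k\ge2}(\nu_0+o(1))^{k-1}\to0$.

A *marked cycle* is a negative cycle together with a regular hub at each of its rows. Let $N_k$ count marked cycles with $k$ rows. We have shown that, outside an event of probability $o(1)$, the system is solvable exactly when $N_2=\dots=N_\ell=0$. For fixed $k_0$ we also have
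$$\sum_{k_0<k\le\ell}\mathbf EN_k\le\sum_{k>k_0}\nu_0^k+o(1). \tag{4.6}$$

*Step 4: factorial moments.* There are $(1+o(1))(nm)^k/(2k)$ possible cycles with $k$ rows, and each is negative with probability $1/2$. Consider a fixed joint factorial moment of $N_2,\dots,N_{k_0}$. By (4.5), tuples whose underlying cycles are vertex-disjoint contribute, in the limit, the corresponding product of the numbers $\nu_0^k/(4k)$. We show that the other tuples contribute $o(1)$.

Fix the shape of the union $\Gamma$ of the underlying cycles. Let it have $e$ edges and $v$ columns. All degrees are at least 2, so $v\le e/2$.

For a row of degree $d$ in $\Gamma$, take the probability of the inequalities required in that row. Sum it over the choices of hubs in that row, and multiply by $nm^{d/2}$. Call the result the *row factor*. The contribution of the shape is at most a constant times $m^{v-e/2}$ times the product of the row factors. There are two cases.

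- All cycles through the row use the same hub. This hub is then not a $\Gamma$-neighbor of the row, and these choices contribute at most $\beta_d$.
- They use $j\ge2$ distinct hubs, of which $j'$ are $\Gamma$-neighbors of the row. Each hub entry exceeds $b'$, which has probability $n^{-2+o(1)}$. Each of the other $d-j'$ entries exceeds $2h-b$, which has probability $n^{-1/2+o(1)}$. These choices contribute at most
$$n^{1+d/2+(j-j')-2j-(d-j')/2+o(1)}=n^{1-j-j'/2+o(1)}\to0 .$$

By (4.4), a contribution can survive only if all degrees in $\Gamma$ equal 2 and every row has a single hub. Distinct marked cycles with these properties are vertex-disjoint.

Thus $N_2,\dots,N_{k_0}$ converge to independent Poisson variables with means $\nu_0^k/(4k)$. Letting $k_0\to\infty$ and using (4.6), the probability of solvability tends to
$$\exp\Big(-\sum_{k\ge2}\frac{\nu_0^k}{4k}\Big)=\Psi(\nu_0).\qquad∎$$

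**Remark.** The peak of (4.3) lies at the level of the largest entry of $G$, so only half of the Gaussian integral counts. Without the truncation at $b$, the parameter $\nu$ would be wrong by a factor 2. A similar halving occurs in the random energy model [3].

### 4.4 The main theorems

**Theorem 4.1.** Under Assumption 2.1, as $n\to\infty$,
$$\mathbf P^{\rm N}(m)=e^{-\mu(a)}+o(1),\qquad \mathbf P^{\rm NP}(m)=\Psi(\nu(a))+o(1),$$
uniformly in $m\ge n/(10\log n)$. Both formulas remain true if at most $n^{0.999}$ neurons may be inverted.

**Proof.** Passing to subsequences, we may assume that $\mu(a)$ and $\nu(a)$ converge in $[0,\infty]$, and that either $m>n$ throughout or $m\le n$ throughout.

If $m>n$, then $a<1$ and both limits are infinite. Apply Proposition 4.1 to two columns and $\lfloor L\rfloor$ rows. W.h.p. two of these rows have $G_{i1}+G_{i2}>2$ and opposite values of $X_{i1}X_{i2}$. Then $\mathcal E(a)$ is unsolvable, and IC 3.2 applies.

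Now let $m\le n$ and $\nu(a)\to\nu_0$. Raising $h$ only removes equations from $\mathcal E(h)$. For $0<x<\min(\nu_0,1)$, choose $h$ with $\nu(h)=x$. Eventually $h\ge a$, so IC 3.2 and Proposition 4.7 give $\limsup\mathbf P^{\rm NP}\le\Psi(x)$. By continuity, $\limsup\mathbf P^{\rm NP}\le\Psi(\nu_0)$. For $\nu_0=0$ this bound is trivial.

For the lower bound we may suppose $\nu_0<1$. Along a further subsequence, $a^2/L\to c\ge9/4$. For $\nu_0<x<1$, choose $h$ with $\nu(h)=x$. Since $\nu(a-1/L)\sim\nu(a)$, eventually $h\le a-1/L$. Propositions 4.5 and 4.7 give $\liminf\mathbf P^{\rm NP}\ge\Psi(x)$, and we let $x\downarrow\nu_0$. The bound on inversions holds because $\delta/2>0.001$ for $c\ge9/4$.

The proof for $\mathbf P^{\rm N}$ is the same, with $\varepsilon=\mathbf 1$ and Proposition 4.6. ∎

**Remark.** The derivation of IC 3.2 holds for any real vector in place of $A\sigma$. The two formulas therefore remain true if every neuron may also be given an arbitrary real threshold. Inversions achieve, asymptotically, everything that optimal thresholds can.

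**Theorem 4.2.** Let $m\sim n/(c\log n)$ with $3<c<8$, and let no pattern be complemented. Under Assumption 2.1, w.h.p. a successful coding exists, and the least number of inverted neurons in such a coding is
$$n^{\,1-(\sqrt c-\sqrt2)^2/4+o(1)} .$$

**Proof.** We have $\mu(a-1/L)\to0$. By Proposition 4.6 and monotonicity in $h$, w.h.p. $\mathbf 1$ solves $\mathcal E(a-1/L)$. Proposition 4.5 gives existence and the upper bound.

Conversely, let $J$ be the set of inverted neurons in a successful coding, so that $A\sigma=Z-2A\mathbf 1_J$. For $i\in B$, IC 3.1 forces $(A\sigma)_i<Z_i-1$, that is, $(A\mathbf 1_J)_i>1/2$. By Proposition 4.4, $|B|=n^{1-\delta+o(1)}$.

We may assume $|J|\le r_0/2$, since otherwise the lower bound already holds. Part 2 of Proposition 4.2 then bounds the operator norm of the principal submatrix of $A$ on $B\cup J$. Hence
$$\tfrac12|B|\le\mathbf 1_B^TA\mathbf 1_J\le C\sqrt{(|B|+|J|)L/n}\ \sqrt{|B||J|},$$
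and so $|J|(|B|+|J|)\ge n|B|/(CL)$. If $|J|\le|B|$, this would give $|B|\ge n/(2CL)$, which is false. Therefore $2|J|^2\ge n|B|/(CL)$, and $|J|\ge n^{1-\delta/2+o(1)}$. ∎

For comparison, we also treat the two cases without inversions.

**Proposition 4.8.** Suppose $a^2/L\to c>2$. Then $\mathbf P^0\to1$ if $c>8$, and $\mathbf P^0\to0$ if $c<8$. The same holds for $\mathbf P^{\rm P}$ with 6 in place of 8.

**Proof.** The trivial coding succeeds if $K=\emptyset$ and fails if $B\ne\emptyset$. So the first claim follows from Proposition 4.4.

Let $\sigma=\mathbf 1$. Each $\varepsilon_s$ affects only the conditions in column $s$. Both values of $\varepsilon_s$ can fail only if
$$G_{is}+X_{is}Z_i\ge a\quad\text{and}\quad G_{js}-X_{js}Z_j\ge a$$
for some $i,j$. Separating $i\ne j$ from $i=j$, the expected number of such triples is bounded by $mn^2Q(a/\sqrt2)^2+mnQ(a)=n^{3-c/2+o(1)}$. This settles $c>6$.

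For $c<6$, count the triples $(i,j,s)$ with $X_{is}=1$, $X_{js}=-1$ and $Z_i,Z_j,G_{is},G_{js}>a/2$. One such triple rules out both values of $\varepsilon_s$. With $q=Q(a/2)=n^{-c/8+o(1)}$, the mean count is asymptotic to $n^2mq^4/4$.

Triples with no common row are independent in the normal model. Consider pairs of triples with $k\in\{1,2\}$ common rows. Relative to the squared mean, they contribute $O((nq)^{-k})$ to the second moment if their columns differ, and $O(m^{-1}(nq^2)^{-k})$ if their columns agree. These quantities tend to 0, and Chebyshev's inequality completes the proof. ∎

## 5. Results

**Corollary 5.1.** Fix $\alpha\in(0,1)$, and let $\nu_\alpha\in(0,1)$ solve $\Psi(\nu_\alpha)=\alpha$. Under Assumption 2.1, as $n\to\infty$,
$$\frac n{\mathbf I^{\rm N}_\alpha}=3\log n-\frac52\log\log n-\log\Big(72\sqrt{3\pi}\,\log\frac1\alpha\Big)+o(1),$$
$$\frac n{\mathbf I^{\rm NP}_\alpha}=\frac94\log n-\frac94\log\log n-\frac34\log\frac{81\sqrt3\,\pi\nu_\alpha}4+o(1).$$
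Also $\mathbf I^0_\alpha\sim n/(8\log n)$ and $\mathbf I^{\rm P}_\alpha\sim n/(6\log n)$.

**Proof.** For $m\ge n/(10L)$, both $\mu(a)$ and $\nu(a)$ increase with $m$, and consecutive values have ratio $1+o(1)$. The limit functions in Theorem 4.1 are continuous, and strictly decreasing where positive. Hence $\mu(a)\to\log(1/\alpha)$ at $m=\mathbf I^{\rm N}_\alpha$, and $\nu(a)\to\nu_\alpha$ at $m=\mathbf I^{\rm NP}_\alpha$.

These relations give $m\sim n/(3L)$ and $m\sim4n/(9L)$, respectively. Substituting into the factor $m^2$ and taking logarithms gives the two expansions.

The last two claims follow from Proposition 4.8 along subsequences. Larger $m$ are excluded because $\mathbf P^0\le\mathbf P^{\rm P}\le\mathbf P^{\rm NP}\to0$ uniformly for $m\ge n/(2.2L)$. ∎

Table 1 compares the leading terms. Its first line confirms the leading order of the heuristic estimates in [12, 16].

| Neuron states | Freedom allowed | Capacity | Ratio to the $\pm1$ network |
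|:--|:--|:--:|:--:|
| 0/1 | none | $n/(8\log n)$ | $1/2$ |
| 0/1 | complement patterns | $n/(6\log n)$ | $2/3$ |
| $\pm1$ [14] | none (coding affects only ties) | $n/(4\log n)$ | $1$ |
| 0/1 | invert neurons | $n/(3\log n)$ | $4/3$ |
| 0/1 | both | $4n/(9\log n)$ | $16/9$ |

Table 1: Asymptotic number of random patterns that can all be made stable.

These are limit statements. Some error terms in the proofs decay very slowly, and no accuracy is claimed at the network sizes simulated in [16].

## 6. Conclusion

The correlation found by Lee, Kothari and Shin comes from a noise term that is shared by all patterns and depends on the assignment of on and off. With a fixed assignment, this term halves the capacity. When the assignment is chosen with the random patterns in view, the same term supplies asymptotically optimal thresholds, and the 0/1 network stores more than the $\pm1$ network with zero thresholds. The codings in the proofs can be found in randomized polynomial time, by solving a parity system, solving a linear program and rounding.

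We have considered only stability, with all patterns known in advance. The basins of attraction under the best coding, and the capacity when the coding must be chosen as the patterns arrive, remain open.

## Appendix A. Zaitsev's coupling theorem and Proposition 4.1

We use the following result of Zaitsev [17], in the form given in [1, inequality (1.1)]. Bovier and Mason [4] applied it to a different question about the Hopfield model.

**Zaitsev's coupling theorem.** Let $S$ be a finite sum of independent centered random vectors in $\mathbb R^d$, each of Euclidean norm at most $\tau$. For every $\eta>0$, on a sufficiently rich probability space, there is a centered normal vector $\zeta$ with the covariance of $S$ such that
$$\mathbf P(\|S-\zeta\|_2>\eta)\le Cd^2\exp\big(-\eta/(Cd^2\tau)\big).$$

**Proof of Proposition 4.1.** Adjoin a column $X_{j0}=1$. For $i\in R$ and $s\in T\cup\{0\}$, put
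$$U_{is}=\frac1{\sqrt{nm}}\sum_{j\ne i}\ \sum_{1\le t\le m,\ t\ne s}X_{it}X_{js}X_{jt}.$$
Then $Z_i=U_{i0}$ and $G_{is}=-X_{is}U_{is}$. The vector $U$ has dimension $d\le2L^6$.

Let $S_{is}$ be the part of this sum with $j\notin R$ and $t\notin T$. At most $L^3(n+m)$ terms are omitted. Given row $i$ and column $s$, they are independent signs. Hoeffding's inequality gives
$$\mathbf P(|U_{is}-S_{is}|>n^{-1/4})\le2\exp\big(-\sqrt n/(22L^4)\big).$$

Let $\mathcal F$ be generated by the entries lying in a row of $R$ or a column of $T$. Given $\mathcal F$, the vector $S$ is a sum of independent centered vectors, one for each remaining entry $X_{jt}$. Each has norm $\sqrt{d/(nm)}$. The conditional covariance is
$$\Sigma_{(i,s),(i',s')}=\Big(\frac1m\sum_{1\le t\le m,\ t\notin T}X_{it}X_{i't}\Big)\Big(\frac1n\sum_{j\notin R}X_{js}X_{js'}\Big).$$
By Hoeffding's inequality, all entries of $\Sigma-\mathrm{Id}$ are at most $n^{-1/3}$ in absolute value, outside an $\mathcal F$-measurable event of probability at most $\exp(-n^{1/4})$. Off that event, $\Sigma$ is invertible and $\|\Sigma^{1/2}-\mathrm{Id}\|\le dn^{-1/3}$.

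Off the exceptional event, apply the coupling theorem conditionally on $\mathcal F$ with $\eta=n^{-1/4}$. Its failure probability is at most $\exp(-\sqrt n)$. Put $\gamma=\Sigma^{-1/2}\zeta$. On the exceptional event, let $\gamma$ be an independent standard normal vector. Then $\gamma$ is standard normal and independent of $\mathcal F$.

We have $\|\gamma\|_2\le n^{1/10}$ except with probability $\exp(-n^{1/6})$. Outside all these exceptional events,
$$\|U-\gamma\|_\infty\le2n^{-1/4}+dn^{-7/30}\le n^{-1/5}.$$
Finally, set $z_i=\gamma_{i0}$ and $g_{is}=-X_{is}\gamma_{is}$. Given $\mathcal F$, these are independent standard normal variables, so they are independent of $(X_{is})_{R\times T}$. ∎
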